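# CROSSOVER TESTING: A UNIQUENESS THEOREM FOR COORDINATE CONTRIBUTIONS TO DISTRIBUTION DISCREPANCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When two multivariate distributions differ, what should it mean that a given coordinate plays no part in the difference? Equality of its marginals overlooks dependence. Equality of its conditionals cannot be tested without regularity assumptions. A recent cross-association criterion is testable, but it can implicate a coordinate that is independent of everything that changed. We prove that five structural requirements, together with testability, leave exactly one hypothesis: every joint cumulant measure involving the coordinate is preserved. No algebraic form or continuity is assumed. The hypothesis has a simple equivalent form. Build a hybrid observation by taking each coordinate from one of the two populations at random; a coordinate makes no contribution precisely when the hybrid carries no information about where that coordinate came from. This gives consistent tests with finite-sample familywise error control in every dimension. Finally, certifying a contribution to an order-$r$ change of size $\varepsilon$ takes $4^r/\varepsilon^2$ observations in the worst case, up to a factor $O(r)$.

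## 1 INTRODUCTION

Once two populations are known to respond differently, the next task is to say which parts of the response are involved. An auditor wants to know which scores of a model have shifted, and an engineer wants to know which sensors. Any test for this purpose needs a null hypothesis stating that coordinate $j$ of the response $Y=(Y_1,\dots,Y_p)$ is not involved. Several inequivalent hypotheses are in use.

One may compare the marginal laws of $Y_j$, which misses changes in dependence. One may compare the conditional laws of $Y_j$ given the remaining coordinates $Y_{-j}$ (Kulinski et al., 2020), which inherits the hardness of conditional independence testing (Shah & Peters, 2020). The LTCC procedure (Anonymous, 2027) takes a third route. At a fixed covariate profile, it compares the marginal of $Y_j$ and a signed measure of association between $Y_j$ and $Y_{-j}$.

The LTCC paper notes that, on the original scale, its association measure blames $Y_j$ for a marginal shift in an unrelated coordinate. It removes this effect with probability integral transforms (PITs). The effect returns with four coordinates. Suppose that $(Y_1,Y_2)$ is a dependent pair, has the same law in both populations, and is independent of $(Y_3,Y_4)$ in both. If the copula of $(Y_3,Y_4)$ changes, LTCC declares that $Y_1$ contributes.

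We therefore treat the null hypothesis itself as the unknown, and ask which hypotheses avoid such false attributions while remaining testable. We obtain three results.

1. **A uniqueness theorem.** Exactly one hypothesis meets the six requirements of Section 3, on either the original or the PIT scale. Each of the three hypotheses above meets five of them. On the PIT scale, the solution agrees with LTCC for $p\le3$ and differs from it for every $p\ge4$.
2. **A finite-sample test.** The hypothesis involves $2^{p-1}$ cumulant measures, yet it reduces to one independence statement about a random crossover of two observations. A joint symmetry of all null coordinates gives strong familywise error control with arbitrary statistics.
3. **The cost of attribution.** Crossover needs $O(4^r/\varepsilon^2)$ observations for an order-$r$ change of size $\varepsilon$. Every valid test needs $\Omega(4^r/(r\varepsilon^2))$ in the worst case.

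### 1.1 Related Work

**Attribution of distribution shift.** The closest work is LTCC, which supplies our setting and the example behind our independence requirement. The conditional hypothesis of Kulinski et al. (2020) is also the null of leave-one-out importance (Williamson et al., 2023) for predicting the population label under a strictly proper loss. Budhathoki et al. (2021) use a known causal graph, and Ouerfelli et al. (2026) attribute a change point to prespecified blocks. These works choose a target and develop inference for it. We characterize the possible targets.

**Interaction measures.** The cumulant measures below are the interactions of Streitberg (1990); see also Speed (1983). Streitberg showed that the interaction of Lancaster (1969) can be nonzero for two independent pairs, and the example above is a two-sample version of that observation. He characterized his measure among linear combinations of products of marginals. In our theorem that algebraic form is a conclusion, derived from testability. Kernel methods for interactions and cumulants appear in Sejdinovic et al. (2013), Liu et al. (2023) and Bonnier et al. (2023).

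**Testability and tools.** Lemma B.1 hides structure at fine scales, an idea used by Shah & Peters (2020). Boeken et al. (2026) give general topological criteria for testability. Our equivariance argument is in the tradition of Weyl (1939) and Chentsov (1982). Uniform crossover comes from genetics (Geiringer, 1944). Calibration by a randomized maximum is standard (Westfall & Young, 1993; Hemerik & Goeman, 2018); the new point is the symmetry that justifies it here. The lower bound uses the secret-sharing scheme of Shamir (1979).

## 2 The cumulant no-contribution hypothesis

Let $F^{(1)},F^{(2)}$ be the response laws of two populations at a covariate profile $x_0$. On the *original scale* we compare $(P,Q)=(F^{(1)},F^{(2)})$. On the *PIT scale* the marginals are assumed continuous, and $P,Q$ are the copulas of $F^{(1)},F^{(2)}$. Problems without covariates are included.

Except in Section 3, $P$ and $Q$ may be any laws on a product $E_1\times\dots\times E_p$ of standard Borel spaces. Write $P_A$ for the marginal on $A\subseteq[p]$, with $P_\emptyset$ the total mass, and $P_{-j}=P_{[p]\setminus\{j\}}$. In products of measures, coordinates keep their natural positions. Let $\mathcal U$ be the uniform law on $[0,1)$.

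For nonempty $A$, the *cumulant measure* is

$$\kappa_A(P)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{B\in\pi}P_B, \tag{1}$$

where $\pi$ runs over the partitions of $A$. For example, $\kappa_{\{j\}}(P)=P_j$ and $\kappa_{\{j,k\}}(P)=P_{\{j,k\}}-P_j\otimes P_k$. Define

$$H_j:\qquad \kappa_A(P)=\kappa_A(Q)\quad\text{for every }A\ni j. \tag{2}$$

Let $N=\{j:H_j\text{ holds}\}$. Call $A$ a *minimal changed set* if $P_A\ne Q_A$ but $P_B=Q_B$ for all $B\subsetneq A$.

**Proposition 2.1.** *The hypothesis $H_j$ is equivalent to*

$$Q-P=\sum_{A\ni j}\kappa_A(P)\otimes(Q-P)_{A^c}. \tag{3}$$

*Moreover, $P_N=Q_N$, and every minimal changed set is disjoint from $N$. In particular, $P=Q$ if and only if $N=[p]$.*

Thus deleting the contributing coordinates removes the whole discrepancy.

For comparison, LTCC requires $F_j^{(1)}=F_j^{(2)}$ and, on the PIT scale,

$$Q-P=\mathcal U\otimes(Q-P)_{-j}. \tag{4}$$

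Equation (4) keeps only the term $A=\{j\}$ of (3). For copulas, any other nonzero term needs $|A|\ge2$ and $|A^c|\ge2$. Hence (3) and (4) coincide when $p\le3$.

For $p\ge4$, take $P=S\otimes R$ and $Q=S\otimes R'$, where $S\ne\mathcal U\otimes\mathcal U$ is a copula on $\{1,2\}$ and $R\ne R'$. Then $H_1$ holds, while the two sides of (4) differ by $(S-\mathcal U\otimes\mathcal U)\otimes(R'-R)\ne0$.

## 3 Uniqueness of the Hypothesis

### 3.1 Requirements on an Attribution Rule

Fix $p\ge2$ and $j\in[p]$. On the original scale, let $\mathcal P_A$ be the set of probability densities on $[0,1)^A$ that are bounded away from zero and infinity. On the PIT scale, require uniform one-dimensional marginals as well. Put $\mathcal P=\mathcal P_{[p]}$.

A *rule* is an arbitrary binary relation $\sim$ on $\mathcal P$. We read $P\sim Q$ as "coordinate $j$ makes no contribution".

- **(A1) Coherence.** The relation $\sim$ is an equivalence relation.
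- **(A2) Sensitivity.** If $P\sim Q$ and $P_{-j}=Q_{-j}$, then $P=Q$.
- **(A3) Local freedom.** Each $P^0\in\mathcal P$ has an $\eta>0$ with the following property. If $P\in\mathcal P$ and $R\in\mathcal P_{-j}$ satisfy $\|P-P^0\|_\infty<\eta$ and $\|R-P^0_{-j}\|_\infty<\eta$, then some $Q\in\mathcal P$ has $Q_{-j}=R$ and $P\sim Q$.
- **(A4) Relabeling.** Let $\tau$ cut the range of one coordinate into equal intervals and permute them by translations. If $P\sim Q$, then $\tau P\sim\tau Q$.
- **(A5) Independent changes.** If $j\in A\subsetneq[p]$, $S\in\mathcal P_A$ and $R,R'\in\mathcal P_{A^c}$, then $S\otimes R\sim S\otimes R'$.
- **(A6) Testability.** If $P\not\sim Q$, there are an $n$ and a possibly randomized test $\varphi$, based on $n$ observations from each law, such that $\mathbb E_{P,Q}\varphi>\sup_{P'\sim Q'}\mathbb E_{P',Q'}\varphi$.

Requirement (A1) says that the null preserves some feature of the law, which is left unspecified. By (A2), a change that disappears when $Y_j$ is deleted must involve $Y_j$. By (A3), a small change in the law of $Y_{-j}$ does not by itself implicate $Y_j$. By (A4), recoding a coordinate in the same way in both populations does not alter the verdict. Requirement (A5) excludes the false attribution in the introduction. Finally, (A6) asks only for some power, at some sample size, from a test that may be tailored to the alternative.

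### 3.2 The Characterization

**Theorem 3.1.** *On either scale, exactly one rule satisfies (A1)–(A6). It is given by $P\sim Q$ if and only if $H_j$ holds.*

Consequently, every other rule satisfying (A1)–(A5) has an alternative against which all level-$\alpha$ tests have power at most $\alpha$, at every sample size.

The proof has three parts. Relabeling and testability force the null to survive coordinatewise noise. This makes the extension in (A3) equivariant under linear maps, and hence a polynomial in cumulant measures with constant coefficients. Requirement (A5) then determines every coefficient.

Table 1 places the existing hypotheses. The first and third satisfy (A6) because a violation appears in the mean of a bounded function. The second satisfies (A1)–(A5) by inspection, so Theorem 3.1 recovers its untestability.

**Table 1.** Each existing hypothesis fails exactly one requirement.

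| Hypothesis | Scale | Extension in (A3) | Fails |
|---|---|---|---|
| Equal marginals of $Y_j$ | original | $P_j\otimes R$ | (A2) |
| Equal laws of $Y_j$ given $Y_{-j}$ | original | $PR/P_{-j}$ | (A6) |
| LTCC condition (4), $p\ge4$ | PIT | $P+\mathcal U\otimes(R-P_{-j})$ | (A5) |

For $p\ge3$, the theorem also shows that (A3) cannot be strengthened to allow every $R$. Let $P$ be a copula whose first three coordinates fall in the same half of $[0,1)$ with probability $0.9$. If $H_1$ holds and $Q$ has uniform marginals, the laws of $(Y_1,Y_2)$ and $(Y_1,Y_3)$ are preserved. Then $Y_2$ and $Y_3$ share a half with $Q$-probability at least $0.8$, so $Q_{-1}$ cannot be uniform.

## 4 Testing the No-Contribution Hypothesis

### 4.1 Crossover Representation

Draw $Y\sim P$, $Y'\sim Q$ and uniform signs $\sigma\in\{-1,1\}^p$, all independently. Define the *hybrid* $Z$ by

$$Z_k=Y_k\ \text{ if }\sigma_k=1,\qquad Z_k=Y_k'\ \text{ if }\sigma_k=-1.$$

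**Theorem 4.1.** *For arbitrary laws $P$ and $Q$:*

(i) *$H_j$ holds if and only if $\sigma_j$ is independent of $Z$.*

(ii) *$(Z,\sigma_N)$ and $(Z,-\sigma_N)$ have the same law.*

(iii) *If $A\ni j$ is a minimal changed set and $f$ is bounded and measurable, then*

$$\mathbb E\{\sigma_jf(Z_A)\}=2^{-|A|}\int f\,d(P_A-Q_A).$$

By (i), $H_j$ says that no classifier can predict $\sigma_j$ from $Z$ better than chance. Equivalently, $j$ has Banzhaf value zero in the game $A\mapsto\int f\,d(P_A\otimes Q_{A^c})$ for every bounded $f$. The null signs can be dependent given $Z$, since a hybrid may reveal that two coordinates share a parent. Part (ii) shows that they can still be flipped together.

### 4.2 Sign-Flip Calibration

Form independent copies $(Z_i,\sigma_i)$, $i\le n$, from $n$ observations of each law. Choose any statistics

$$T_j=t_j\big((Z_i,\sigma_{ij})_{i\le n}\big),\qquad j\in[p].$$

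For instance, $t_j$ may train a classifier and return its accuracy. Draw independent uniform vectors $\xi^1,\dots,\xi^{n_*}\in\{-1,1\}^n$. Let $T_j^b$ be $T_j$ recomputed with $\xi_i^b\sigma_{ij}$ in place of $\sigma_{ij}$. Reject $H_j$ when

$$1+\#\{b:\max_kT_k^b\ge T_j\}\le\alpha(n_*+1). \tag{5}$$

For a power guarantee, let $\mathcal F$ be a finite collection of measurable feature maps into unit balls of separable Hilbert spaces, and set

$$T_j=\max_{\Phi\in\mathcal F}\Big\|\frac1n\sum_i\sigma_{ij}\Phi(Z_i)\Big\|,\qquad \delta_j=\max_{\Phi\in\mathcal F}\big\|\mathbb E\,\sigma_j\Phi(Z)\big\|. \tag{6}$$

**Theorem 4.2.** (i) *For all $n,p,n_*,P,Q$ and all statistics, procedure (5) rejects a true hypothesis with probability at most $\alpha$.*

(ii) *Use the statistics (6), with $\alpha(n_*+1)\ge1$, and let $\beta\in(0,1)$. With probability at least $1-\beta$, the procedure rejects every $H_j$ for which*

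$$\delta_j>\frac2{\sqrt n}\Big(1+\sqrt{2\log\{(n_*+1)p|\mathcal F|/\beta\}}\Big).$$

*If $\mathcal F$ contains the feature map of a characteristic kernel, then $\delta_j>0$ whenever $H_j$ fails.*

### 4.3 Unknown Marginals and Localization

On the PIT scale, the copulas are not sampled directly. Exact validity can be kept as follows. Given a response $Y$, draw independent integers $M_k$ with $\mathbb P(M_k\ge t)=2^{-t}$ for $t=0,1,\dots$. For each $k$, take $M_k$ fresh responses from the same population, never reusing one. Let $W_k$ be the largest $t\le M_k$ such that the first $t$ of these responses have $k$th coordinate at most $Y_k$.

**Proposition 4.3.** (i) *The hypothesis $H_j$ holds for the two copulas if and only if it holds for the two laws of $W$. Each vector $W$ uses $p+1$ responses on average. Thus Theorem 4.2 applies with unknown continuous marginals.*

(ii) *Suppose that, in each population, the response laws at $x$ and $x_0$ are within Hellinger distance $L\|x-x_0\|^s$. Run the procedure on either scale, selecting and allocating observations using only covariates and auxiliary randomness. Reject nothing if the observations run out. If $m$ observations are used, all within distance $h$ of $x_0$, the familywise error at $x_0$ is at most $\alpha+L\,\mathbb E(\sqrt m\,h^s)$.*

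No conditional distribution is estimated. The separate marginal condition $F_j^{(1)}=F_j^{(2)}$ of LTCC can be added using exact univariate tests and a Bonferroni split of $\alpha$.

## 5 Sample Complexity of Attribution

Say that $(P,Q)$ has an *order-$r$ change of size $\varepsilon$ at $j$* if some minimal changed set $A\ni j$ has $|A|=r$ and $\|P_A-Q_A\|_1\ge\varepsilon$. Here $\|\mu\|_1$ is the total mass of $|\mu|$. Tests in this section receive $n$ observations from each of $P$ and $Q$, and may be tailored to the alternative.

**Theorem 5.1.** (i) *Against every such pair, a crossover test of $H_j$ has level $\alpha$ and power at least $1-\alpha$ once*

$$n\ge8\cdot4^r\varepsilon^{-2}\log(1/\alpha).$$

(ii) *Let $5\le r\le p$ and $0<\varepsilon\le1/16$. There is such a pair of copula densities in $\mathcal P$ against which every test of $H_j$ with level $\alpha$ over $\mathcal P$ has power at most*

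$$\alpha+91\,\varepsilon\,2^{-r}\sqrt{rn}.$$

The exponential base $4$ is therefore sharp. A tailored test rejects $P=Q$ at these alternatives with $O(\varepsilon^{-2})$ observations, so attribution is exponentially harder than detection. By Theorem 3.1, no other rule satisfying (A1)–(A6) avoids this cost.

The changed set need not be known. Put in $\mathcal F$ one kernel feature map of $Z_A$ for each nonempty $A$ with $|A|\le r$. For fixed $\alpha$ and $\beta$, Theorems 4.1(iii) and 4.2 then identify all members of minimal changed sets of order at most $r$ and maximum mean discrepancy at least $\varepsilon$, using $O(4^rr\varepsilon^{-2}\log p)$ observations.

## 6 Conclusion

Under (A1)–(A5), testability determines what a coordinate contribution is. The resulting hypothesis confirms the LTCC criterion for up to three coordinates and replaces it beyond that. It admits a finite-sample test whose cost has the optimal exponential rate in the order of the change.

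The result has limits. Requirement (A4) excludes notions that depend on the geometry of a coordinate, and the hypothesis is descriptive rather than causal. We leave open the factor $r$ between the bounds of Theorem 5.1, and whether exact validity with unknown marginals must cost a factor of order $p$ in observations.

## A The Algebra of Cumulant Measures

This appendix recalls the classical moment–cumulant calculus in the form we need. Consider families $a=(a_A)_{A\subseteq[p]}$, where $a_A$ is a finite signed measure on $\prod_{k\in A}E_k$ and $a_\emptyset\in\mathbb R$. They form a commutative algebra with unit under

$$(ab)_B=\sum_{A\subseteq B}a_A\otimes b_{B\setminus A}.$$

If $a_\emptyset=0$, then $a^{p+1}=0$. The series for $\exp a$ and $\log(1+a)$ are therefore finite and obey the usual identities.

Let $\mathsf M(P)=(P_A)_A$. Expanding the logarithm shows that (1) reads $\kappa(P)=\log\mathsf M(P)$, with $\kappa_\emptyset=0$. Hence $\mathsf M(P)=e^{\kappa(P)}$ is invertible, and

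$$P_B=\sum_{\pi\text{ partition of }B}\ \bigotimes_{A\in\pi}\kappa_A(P). \tag{7}$$

These identities hold for every signed measure of total mass one.

For $j\in[p]$ and $J\subseteq[p]$, define

$$(\partial_ja)_A=\mathbf 1\{j\in A\}a_A,\qquad (\theta_Ja)_A=(-1)^{|A\cap J|}a_A.$$

The product formula shows that $\partial_j$ is a derivation and that $\theta_J$ is an involutive automorphism. In particular,

$$\partial_j\mathsf M(P)=\mathsf M(P)\,\partial_j\kappa(P). \tag{8}$$

The hypothesis $H_j$ states that $\partial_j\kappa(P)=\partial_j\kappa(Q)$.

**Lemma A.1.** (i) *If $K$ applies a Markov kernel $K_k$ independently to each coordinate, then $\kappa_B(KP)=(\bigotimes_{k\in B}K_k)\kappa_B(P)$.*

(ii) *If $P=P_A\otimes P_{A^c}$ and $B$ meets both $A$ and $A^c$, then $\kappa_B(P)=0$.*

(iii) *If $|B|\ge2$, integrating out any one coordinate of $\kappa_B(P)$ gives zero.*

*Proof.* Part (i) holds term by term in (1). In (ii), $\mathsf M(P)$ is the product of a family supported on subsets of $A$ and one supported on subsets of $A^c$. Its logarithm is the sum of two families with the same supports. For (iii), apply (i) to the kernel that replaces the chosen coordinate by a constant, and then apply (ii). □

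## B Proofs and Technical Details

### B.1 Proof of Proposition 2.1

*Proof.* By (8) and invertibility, $H_j$ is equivalent to $\partial_j\mathsf M(Q)=\mathsf M(Q)\partial_j\kappa(P)$. In components, this is

$$Q_B=\sum_{j\in A\subseteq B}\kappa_A(P)\otimes Q_{B\setminus A}\qquad\text{for all }B\ni j. \tag{9}$$

By Lemma A.1(iii), the case $B=[p]$ implies the others by marginalization. That case always holds when $Q=P$. Subtracting gives the equivalence with (3).

All cumulants indexed by subsets of $N$ agree, so (7) gives $P_N=Q_N$. If $A$ is a minimal changed set, (1) gives $\kappa_A(P)-\kappa_A(Q)=P_A-Q_A\ne0$. Thus $A\cap N=\emptyset$. □

### B.2 Testable Rules Are Stable under Noise

A *step function* is constant on the cells of some grid of equal intervals. A *step kernel* is a step function $K\ge0$ on $[0,1)^2$ that integrates to one in each variable. Applied to coordinate $k$, it sends $P$ to $y\mapsto\int K(u,y_k)P(u,y_{-k})\,du$. This preserves $\mathcal P$ on both scales.

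**Lemma B.1.** *Suppose that $\sim$ satisfies (A4) and (A6). If $P\sim Q$ and $K$ applies a step kernel to each coordinate, then $KP\sim KQ$.*

*Proof.* By (A6), a pair is null whenever every test has expectation at that pair no larger than its supremum over null pairs. In particular, $\sim$ is closed under $L^1$ limits in $\mathcal P\times\mathcal P$.

It suffices to treat one coordinate $k$. Rational doubly stochastic matrices are dense among doubly stochastic matrices, so we may assume that $K$ takes rational values $K_{ab}$ on an $m\times m$ grid. Call its intervals coarse.

Let $M\to\infty$ along multiples of $m$ for which all $MK_{ab}/m^2$ are integers. Divide $[0,1)$ into $M$ fine intervals. Choose $\tau$ uniformly among the permutations that send exactly $MK_{ab}/m^2$ fine intervals from coarse interval $a$ into coarse interval $b$, for all $a,b$. Such permutations exist because these counts have row and column sums $M/m$. By (A4), $\tau P\sim\tau Q$ for each of them.

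Fix $n$. Let $\bar P,\bar Q$ be the averages of $P,Q$ over the fine intervals of coordinate $k$. Then $K\bar P=KP$, and

$$\|\tau P-\tau\bar P\|_1=\|P-\bar P\|_1\to0.$$

The same holds for $Q$.

Draw $n$ observations from each of $\bar P$ and $\bar Q$. The densities are bounded, so the $k$th coordinates occupy distinct fine intervals with probability $1-O(1/M)$. Given these intervals and all other coordinates, the positions within the intervals are independent and uniform.

Reveal the images of the $2n$ distinct intervals one at a time. Given the earlier images, an interval in $a$ lands in $b$ with probability $K_{ab}/m+O(1/M)$. It is then uniform among the unused fine intervals of $b$, and at most $2n$ have been used. Thus applying $\tau$ differs by $O(1/M)$ in total variation from applying $K$ independently to each observation.

For every test $\varphi$, it follows that

$$\mathbb E_{KP,KQ}\varphi=\lim_{M\to\infty}\mathbb E_\tau\,\mathbb E_{\tau P,\tau Q}\varphi\le\sup_{P'\sim Q'}\mathbb E_{P',Q'}\varphi.$$

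Since $n$ was arbitrary, (A6) gives $KP\sim KQ$. □

### B.3 Proof of Theorem 3.1

*Proof.* Write $P\approx Q$ when $H_j$ holds.

**Step 1: the cumulant rule meets the requirements.** Requirement (A1) is immediate. Requirement (A2) follows from (3), whose right side vanishes when $P_{-j}=Q_{-j}$. Lemma A.1 gives (A4) and (A5).

For (A3), set

$$Q=P+\sum_{A\ni j}\kappa_A(P)\otimes(R-P_{-j})_{A^c}.$$

Lemma A.1(iii) gives $Q_{-j}=R$ and $Q_j=P_j$. For $\eta\le1$, we have $\|Q-P\|_\infty\le C\eta$, where $C$ depends only on $P^0$ and $p$. Hence $Q\in\mathcal P$ when $\eta$ is small, and $P\approx Q$ by (3).

For (A6), suppose $P\not\approx Q$. Theorem 4.1(i), proved independently below, gives an $f$ with $|f|\le1$ and $\mathbb E\sigma_jf(Z)>0$. Reject with probability $\{1+\sigma_jf(Z)\}/2$. This test has expectation $1/2$ at every null pair and more than $1/2$ at $(P,Q)$.

From now on, let $\sim$ be any rule satisfying (A1)–(A6).

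**Step 2: coordinates for step densities.** Let $V$ be the space of step functions on $[0,1)$ with integral zero. The algebraic tensor product $V_A=\bigotimes_{k\in A}V$ consists of the step functions that integrate to zero in each variable. Let $\mathcal S$ consist of all nonempty subsets of $[p]$ on the original scale, and of those of size at least two on the PIT scale.

For a step function $P$ of mass one, put

$$c_{\{k\}}(P)=P_k-1,\qquad c_A(P)=\kappa_A(P)\quad(|A|\ge2).$$

Then $c_A(P)\in V_A$. Conversely, every family $(c_A)_{A\in\mathcal S}$ with $c_A\in V_A$ arises from exactly one signed step function of mass one, with uniform marginals on the PIT scale. To see this, define $P$ by (7) for $B=[p]$. Integrating out $k$ kills every partition in which $k$ is not a singleton, so (7) holds for all $B$. Also, $P\to1$ uniformly as $\max_A\|c_A\|_\infty\to0$.

A *slot* is a pair $(1,A)$ with $A\in\mathcal S$, or a pair $(2,A)$ with $A\in\mathcal S$ and $j\notin A$. Write $A(s)$ for the set in slot $s$. An *input* is a family $t=(t_s)$ with $t_s\in V_{A(s)}$. It encodes a function $P$ on all coordinates and a function $R$ on the coordinates other than $j$, through

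$$c_A(P)=t_{(1,A)},\qquad c_A(R)=t_{(2,A)}.$$

Call $t$ *admissible* if $P\in\mathcal P$ and some $Q\sim P$ has $Q_{-j}=R$. By (A3) at the uniform density, every input with sufficiently small sup norms is admissible.

The extension $Q$ is unique by (A1) and (A2). It is also a step function. Indeed, averaging over a grid common to $P$ and $R$ applies a step kernel to each coordinate and fixes both functions. By Lemma B.1 and uniqueness, it fixes $Q$.

Fix $B\in\mathcal S$ with $j\in B$. For admissible $t$, define $T(t)=c_B(Q)\in V_B$.

**Step 3: equivariance.** Consider tuples $G=(G_1,\dots,G_p)$ of operators

$$G_kf(v)=\int g_k(u,v)f(u)\,du,\qquad g_k\in V\otimes V.$$

These include the orthogonal projections onto finite-dimensional subspaces of $V$. Every linear map from such a subspace into $V$ is the restriction of an operator of this form. A tuple acts on $V_A$ by $\bigotimes_{k\in A}G_k$, and on inputs slot by slot.

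Call $G$ *small* if $\|g_k\|_\infty\le1$ for all $k$. Then $1+g_k$ is a step kernel that fixes constants and acts on $V$ as $G_k$. By Lemmas A.1(i) and B.1, if $t$ is admissible and $G$ is small, then $Gt$ is admissible and

$$T(Gt)=G\,T(t). \tag{10}$$

We now remove both restrictions. Write $\rho\cdot t=(\rho^{|A(s)|}t_s)_s$. For admissible $t$, apply (10) with each $G_k$ equal to $\rho$ times a projection onto a subspace large enough to carry $t$ and $T(t)$. This gives $T(\rho\cdot t)=\rho^{|B|}T(t)$ for all sufficiently small $\rho>0$.

For an arbitrary input $t$, the input $\rho\cdot t$ is admissible when $\rho$ is small. Hence $\rho^{-|B|}T(\rho\cdot t)$ is eventually constant as $\rho\downarrow0$. Define $T(t)$ to be this constant, which extends the earlier definition. Applying (10) to $\rho G$ and $\rho\cdot t$, and dividing by $\rho^{2|B|}$, proves (10) for all $G$ and $t$.

**Step 4: equivariance forces a polynomial.** Fix $q\ge1$. For each coordinate $k$, choose linearly independent functions $e^k_{s,i}\in V$, indexed by the slots $s$ with $k\in A(s)$ and by $i\in[q]$. Let $V^k$ be their span. Define an input $u$ by

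$$u_s=\sum_{i=1}^q\ \bigotimes_{k\in A(s)}e^k_{s,i}.$$

By (10), every tuple that fixes $u$ also fixes $T(u)$. We use three kinds of tuple.

First, the projections onto the spaces $V^k$ fix $u$. Hence $T(u)\in\bigotimes_{k\in B}V^k$. Expand $T(u)$ in the product basis. Each basis element assigns a label $(s,i)$ to each $k\in B$.

Second, let $k\ne l$ belong to $A(s)$. Multiply $e^k_{s,i}$ by $2$ and $e^l_{s,i}$ by $1/2$, leaving the other basis vectors fixed. This fixes $u$. So a basis element with nonzero coefficient carries the label $(s,i)$ at $k$ if and only if it carries that label at $l$. Here a coordinate outside $B$ carries no label. It follows that the sets $A(s)$ of the labels that occur form a partition of $B$.

Third, permuting the indices $i$ within one slot, simultaneously in all its coordinates, fixes $u$. So each coefficient depends only on which slots occur.

These three facts give, for $t=u$,

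$$T(t)=\sum_\pi a_\pi\bigotimes_{s\in\pi}t_s. \tag{11}$$

Here $\pi$ runs over the collections of slots whose sets partition $B$, and the $a_\pi$ are real numbers that might depend on $q$. Any input whose components are sums of at most $q$ elementary tensors equals $Gu$ for some $G$. By (10), formula (11) holds for all such inputs.

**Step 5: the coefficients.** Fix $\pi$. Exactly one of its slots contains $j$, and that slot has the form $(1,A)$. Take $t_s$ to be a small nonzero elementary tensor for $s\in\pi$, and zero otherwise. The right side of (11) is then $a_\pi\bigotimes_{s\in\pi}t_s$.

All other slots of $\pi$ have their sets inside $A^c$. By (7), this input encodes

$$P=S\otimes P_{A^c},\qquad R=S_{A\setminus\{j\}}\otimes R_{A^c},$$

where $S=1+t_{(1,A)}$ and $S_{A\setminus\{j\}}=1$. By (A5), or by reflexivity if $A=[p]$, its extension is $Q=S\otimes R_{A^c}$.

If $A\subsetneq B$, Lemma A.1(ii) gives $T(t)=0$, so $a_\pi=0$. If $A=B$, then $T(t)=t_{(1,B)}$, so $a_\pi=1$. Since $q$ was arbitrary, $T(t)=t_{(1,B)}$ for every input. Since $B$ was arbitrary, $P\sim Q$ implies $P\approx Q$ for step densities.

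For general $P\sim Q$, average both densities over finer and finer grids. The averaged pairs are null by Lemma B.1 and converge in $L^1$. Formula (1) is continuous in $L^1$, so $P\approx Q$.

**Step 6: the reverse inclusion.** Fix $P$ and let $\mathcal C=\{Q\in\mathcal P:P\approx Q\}$. Equation (3) is affine in $Q$, so $\mathcal C$ is convex. By Step 5, it is a disjoint union of $\sim$-classes.

Each class is relatively open in the sup norm. Indeed, let $Q,Q'\in\mathcal C$ with $Q'$ sufficiently close to $Q$. By (A3), some $Q''\sim Q$ has $Q''_{-j}=Q'_{-j}$. Step 5 gives $Q''\in\mathcal C$, and (3) then gives $Q''=Q'$.

A convex set is connected, so $\mathcal C$ is a single class. Thus $\sim$ and $\approx$ coincide. □

### B.4 Proof of Theorem 4.1

*Proof.* Put $\Delta=\kappa(P)-\kappa(Q)$.

*Parts (i) and (iii).* By (8),

$$\{\partial_j\mathsf M(P)\}\mathsf M(Q)-\mathsf M(P)\,\partial_j\mathsf M(Q)=\mathsf M(P)\mathsf M(Q)\,\partial_j\Delta. \tag{12}$$

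The $B$-component of the left side is zero if $j\notin B$. If $j\in B$, it equals

$$\sum_{A\subseteq B}\big(2\cdot\mathbf 1\{j\in A\}-1\big)P_A\otimes Q_{B\setminus A}=2^{|B|}\,\mathbb E\big[\sigma_j\mathbf 1\{Z_B\in\cdot\}\big].$$

Thus the left side vanishes if and only if $\mathbb E(\sigma_j\mid Z)=0$. For a fair sign, this is independence. The right side vanishes if and only if $\partial_j\Delta=0$, by invertibility. This proves (i).

If $A$ is a minimal changed set, then $\Delta$ vanishes on the proper subsets of $A$, and $\Delta_A=P_A-Q_A$. The $A$-component of (12) gives (iii).

*Part (ii).* For $J\subseteq N$, conditioning on $\sigma$ gives

$$2^p\,\mathbb E\Big[\prod_{k\in J}\sigma_k\,\mathbf 1\{Z\in\cdot\}\Big]=\big\{\mathsf M(P)\,\theta_J\mathsf M(Q)\big\}_{[p]}. \tag{13}$$

The family $\Delta$ vanishes on every set that meets $N$, so $\theta_J\Delta=\Delta$. Therefore

$$\mathsf M(P)\,\theta_J\mathsf M(Q)=\mathsf M(P)\,\{\theta_J\mathsf M(P)\}\,e^{-\Delta}$$

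is fixed by $\theta_J$. But $\theta_J$ multiplies the $[p]$-component by $(-1)^{|J|}$. Hence (13) is zero whenever $|J|$ is odd.

The conditional law of $\sigma_N$ given $Z$ thus has no Fourier coefficients of odd degree. It is therefore invariant under negation. □

### B.5 Proof of Theorem 4.2

*Proof. Part (i).* Assume $N\ne\emptyset$, and let $\mathcal D=(Z_i,\sigma_{i,N})_{i\le n}$. For $\xi\in\{-1,1\}^n$, let $\xi\mathcal D$ multiply the signs in row $i$ by $\xi_i$. By Theorem 4.1(ii) and independence of the rows, $\xi\mathcal D$ has the law of $\mathcal D$.

Write $v(\mathcal D)=\max_{k\in N}T_k$, and put $v_0=v(\mathcal D)$ and $v_b=v(\xi^b\mathcal D)$. Replacing $\mathcal D$ by $\xi^0\mathcal D$, for an independent uniform $\xi^0$, does not change the law of $(v_0,\dots,v_{n_*})$. The vectors $\xi^0,\xi^1\xi^0,\dots,\xi^{n_*}\xi^0$ are independent and uniform. Hence $(v_0,\dots,v_{n_*})$ is exchangeable.

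If some $j\in N$ is rejected, then (5) implies

$$\#\{0\le b\le n_*:v_b\ge v_0\}\le\alpha(n_*+1).$$

By exchangeability, this event has probability at most $\alpha$.

*Part (ii).* Consider the average of $n$ independent vectors in the unit ball of a Hilbert space. Its distance from its mean has expectation at most $n^{-1/2}$, and changes by at most $2/n$ when one vector changes. By the bounded-differences inequality, the distance exceeds $\lambda=n^{-1/2}(1+\sqrt{2x})$ with probability at most $e^{-x}$.

Take $x=\log\{(n_*+1)p|\mathcal F|/\beta\}$ and apply a union bound. The flipped averages have mean zero. So, with probability at least $1-\beta$, all $T_k^b\le\lambda$ and all $T_j\ge\delta_j-\lambda$. If $\delta_j>2\lambda$, the left side of (5) then equals one.

Finally, $2\,\mathbb E\sigma_j\Phi(Z)$ is the difference between the mean embeddings of $Z$ given $\sigma_j=1$ and given $\sigma_j=-1$. For a characteristic kernel, Theorem 4.1(i) shows that it is nonzero when $H_j$ fails. □

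### B.6 Proof of Proposition 4.3

*Proof. Part (i).* Let $U_k$ be the PIT of $Y_k$ in its own population. Given $Y$, the variables $W_k$ are independent, and

$$\mathbb P(W_k\ge t\mid Y)=(U_k/2)^t.$$

The two laws of $W$ are therefore $KP$ and $KQ$ for one common coordinatewise kernel $K$. For a finite signed measure $\mu$ on $[0,1]^A$,

$$(K\mu)\{w:w_k\ge t_k\text{ for all }k\in A\}=2^{-\sum_kt_k}\int\prod_{k\in A}u_k^{t_k}\,d\mu.$$

Polynomials are dense in $C([0,1]^A)$, so $K$ is injective. Lemma A.1(i) gives the equivalence. The count of responses follows from $\mathbb EM_k=1$.

*Part (ii).* Condition on the covariates and the auxiliary randomness. The selected responses are independent. With the convention $d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, squared Hellinger distance is subadditive over products, and probabilities of events differ by at most $d_H$. Replacing the selected responses by draws at $x_0$ therefore changes the probability of a false rejection by at most $L\sqrt m\,h^s$.

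Now take expectations and apply Theorem 4.2(i). Rejecting nothing when observations run out can only lower the error. □

### B.7 Proof of Theorem 5.1

*Proof. Part (i).* Let $f$ be the sign in a Hahn decomposition of $P_A-Q_A$. By Theorem 4.1, the variable $\sigma_jf(Z_A)$ has mean zero under every null pair and mean at least $2^{-r}\varepsilon$ under $(P,Q)$. Reject when its sample average is at least $\sqrt{2\log(1/\alpha)/n}$. Hoeffding's inequality bounds both errors by $\alpha$.

*Part (ii).* We take $j=r=p$. Further independent uniform coordinates can be appended by Lemma A.1(ii). We construct positive laws with uniform marginals on finite sets. Spreading each symbol uniformly over an interval turns them into copula densities in $\mathcal P$, and preserves $H_j$ and all distances used below.

Put

$$m=r-1,\qquad a=\lfloor m/2\rfloor\ge2,\qquad b=m-a,\qquad \Lambda=\binom ma\ge6.$$

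Choose a prime $q\ge4\Lambda$, so that $q>m$. Complements below are taken in $[m]$. For signed measures on $\mathbb F_q^m$, define the commutative product

$$\mu\circledast\nu=\sum_{A\subseteq[m]}\mu_A\otimes\nu_{A^c}.$$

**Step 1: two signed measures with a large product.** For $c\in\{a,b\}$ and $z\in\mathbb F_q$, let $S_{c,z}$ be the law of $(w(1),\dots,w(m))$, where $w$ is uniform among polynomials of degree less than $c$ with $w(0)=z$.

By Lagrange interpolation, any set of fewer than $c$ coordinates is jointly uniform. If $|A|=c$, the coordinates in $A$ are uniform on the hyperplane $\{\ell_A=z\}$, where

$$\ell_A(y)=\sum_{k\in A}y_k\prod_{l\in A\setminus\{k\}}\frac{l}{l-k}.$$

All coefficients of this linear form on $A$ are nonzero.

Set $h=(S_{a,0}-S_{a,1})/2$ and $D=(S_{b,2}-S_{b,3})/2$. Then $h_A=0$ for $|A|<a$, and $D_A=0$ for $|A|<b$. Hence

$$\Gamma:=h\circledast D=\sum_{|A|=a}\gamma^A,\qquad \gamma^A=h_A\otimes D_{A^c}.$$

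Every proper marginal of $\Gamma$ vanishes. Consequently $g\circledast\Gamma=\Gamma$ for every probability measure $g$.

The measure $|\gamma^A|$ is the uniform law on

$$\Omega_A=\{\ell_A\in\{0,1\},\ \ell_{A^c}\in\{2,3\}\}.$$

Let $A'\ne A$ have size $a$. If $A'=A^c$, then $\Omega_{A'}\cap\Omega_A=\emptyset$. Otherwise $\ell_{A'}$ lies outside the span of $\ell_A$ and $\ell_{A^c}$, because nonzero forms in that span have support $A$, $A^c$ or $[m]$. It is then uniform under $|\gamma^A|$, so $|\gamma^A|(\Omega_{A'})\le2/q$.

Thus each $|\gamma^A|$ puts mass at least $1-2\Lambda/q\ge1/2$ where all the other terms vanish. It follows that

$$\|\Gamma\|_1\ge\Lambda/2. \tag{14}$$

**Step 2: the alternative and a nearby null.** Let $\upsilon$ be the uniform law on $\mathbb F_q^m$, and put

$$R=\frac1\Lambda\sum_{|A|=a}|\gamma^A|,\qquad g=\frac{\upsilon+|h|+|D|+R}{4},\qquad \delta=\frac{8\varepsilon}{\|\Gamma\|_1}.$$

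The four terms in $g$ are probability laws with uniform one-dimensional marginals, since $a,b\ge2$. By (14), $\delta\le16\varepsilon/\Lambda\le1/\Lambda$. Hence $\delta|\Gamma|\le R$ and $\delta\le1/4$.

For the last coordinate $s\in\{-1,1\}$, define

$$\begin{aligned}
P(\cdot,s)&=\tfrac12\{g+sh/8\},\\
Q(\cdot,s)&=\tfrac12\{g+s(h+\delta\Gamma)/8\},\\
Q'(\cdot,s)&=Q(\cdot,s)+\tfrac12\delta D.
\end{aligned}$$

Each is at least $\upsilon/8$, has total mass one, and has uniform one-dimensional marginals. Also $Q(\cdot,s)\ge g/4$.

The difference $Q-P=s\delta\Gamma/16$ has vanishing proper marginals and norm $\delta\|\Gamma\|_1/8=\varepsilon$. Thus $(P,Q)$ has an order-$r$ change of size $\varepsilon$ at $j$.

For the crossover of $P$ and $Q'$, we have $P_{-j}=g$ and $Q'_{-j}=g+\delta D$. Therefore

$$\begin{aligned}
2^r\,\mathbb E\big[\sigma_j\mathbf 1\{Z=(\cdot,s)\}\big]
&=P(\cdot,s)\circledast(g+\delta D)-g\circledast Q'(\cdot,s)\\
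&=\frac{s\delta}{16}\,(h\circledast D-g\circledast\Gamma)=0.
\end{aligned}$$

By Theorem 4.1(i), the pair $(P,Q')$ satisfies $H_j$.

**Step 3: indistinguishability.** Since $Q(\cdot,s)\ge g/4$ and $g\ge|D|/4$,

$$\mathrm{KL}(Q'\|Q)\le\chi^2(Q'\|Q)\le2\delta^2\sum_y\frac{D(y)^2}{g(y)}\le8\delta^2.$$

The first sample has law $P$ under both pairs. By Pinsker's inequality, every level-$\alpha$ test has power against $(P,Q)$ at most

$$\alpha+2\delta\sqrt n\le\alpha+32\,\varepsilon\sqrt n/\Lambda.$$

The central binomial bound $\Lambda\ge2^{r-1}/\sqrt{2r}$, together with $64\sqrt2<91$, completes the proof. □
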